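# Reversed Sharpness Bias: Stability and Implicit Regularization of Bulk-Amplified Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a neural network loss typically has a few dominant eigenvalues and a bulk of small ones. Several training methods therefore use a step size $\eta\alpha$ on the dominant eigenspace and a larger step size $\eta\beta$ on the bulk. The rationale is that the slow dynamics, including the drift toward flat minima, then runs $\beta$ times faster at no cost in stability. This has been proved for sharpness-aware minimization. We show that it is false for gradient descent at the edge of stability and for stochastic gradient descent. Because the eigenspace rotates as the iterate crosses the valley, the flattening force is multiplied by $2\alpha-\beta$ instead of $\beta$.

For smooth valleys of any dimension, we prove that self-stabilization at the edge of stability persists if $\beta<2\alpha$ and breaks down if $\beta>2\alpha$. Under label noise, the iterates descend the Hessian trace in the first case and ascend it in the second. We derive the corresponding law for preconditioners that are arbitrary smooth nonnegative functions of the Hessian, including damped Newton, and we identify the limit of pure bulk projection. Finally, we determine how much averaging of the point where the Hessian is evaluated restores stability for every $\beta$.

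## 1 Introduction

The loss surfaces of neural networks are badly conditioned in a structured way. A few Hessian eigenvalues stand well apart from a bulk near zero [17], and the gradient lies mostly in the span of the dominant eigenvectors [8]. Learning nevertheless takes place in the bulk. Song, Ahn and Yun [19] found that training stalls when the updates are projected onto the dominant eigenspace, and proceeds when they are projected onto its complement. The landscape is often pictured as a narrow valley with a river along its floor [21].

Motion across the valley still affects where the iterates go, because it produces a slow drift toward points of smaller curvature. When the motion comes from label noise, the drift is the gradient flow of the Hessian trace [2, 5, 11]. When it is the period-two oscillation of gradient descent at the *edge of stability* [4], the drift holds the largest eigenvalue, or *sharpness*, at the stability threshold. This second effect is called self-stabilization [6]. We determine what becomes of both effects when the bulk is given its own step size.

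### 1.1 The Frozen Eigenspace and Bulk Amplification

Let $\Pi(x)$ be the orthogonal projector onto the top $r$ eigenvectors of the Hessian of a loss $L$. Consider

$$x_{k+1}=x_k-\eta\big[\alpha\,\Pi(x_k)+\beta\,(I-\Pi(x_k))\big]\nabla L(x_k),\tag{1}$$

possibly with a stochastic gradient. The choices $(\alpha,\beta)=(1,0)$ and $(0,1)$ give the dominant and bulk projections of [19]. The choice $\alpha=1<\beta$ is the idealized form of the Implicit Regularization Enhancement method of Wang et al. [20]. A related rescaling is used in [23].

The argument for a large $\beta$ runs as follows. Suppose the iterate is displaced from the floor by $\xi$ along an eigenvector with eigenvalue $\lambda$. The displacement adds $\frac12\xi^2\nabla\lambda$ to the component of the gradient along the floor. If $\Pi$ is frozen at its value on the floor, then (1) multiplies this flattening force by $\beta$. The linear stability condition across the valley, $\eta\alpha\lambda<2$, does not involve $\beta$.

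Wang et al. [20] prove this $\beta$-fold acceleration when the base optimizer is sharpness-aware minimization (SAM), and leave the interaction with the edge of stability open. Deng et al. [7] analyze the projected algorithms on quadratic losses, where $\Pi$ is constant and there is no drift. The river-valley analyses [12, 21] treat unprojected methods and assume that the eigenspaces turn slowly. A recent study of language model training [24] finds that Hessian projection fails to isolate stable motion along the river, and points to rotation of the Hessian.

The basic question has therefore remained unanswered: *does a $\beta$-fold step in the bulk make the slow dynamics of gradient descent and SGD run $\beta$ times faster, and if not, what does that dynamics become?*

### 1.2 The Rotating Eigenspace: From Amplification to Reversal

We answer this question for the larger family

$$x_{k+1}=x_k-\eta\,\phi\big(\nabla^2L(m_k)\big)\nabla L(x_k),\qquad m_{k+1}=\frac{\tau m_k+\eta x_{k+1}}{\tau+\eta},\qquad m_0=x_0.\tag{2}$$

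Here the scalar function $\phi$ acts on the eigenvalues of the Hessian, and $\tau\ge0$ is a memory length. For $\tau=0$ the Hessian is evaluated at the current iterate. Write $\beta=\phi(0)$. We show that the flattening force attached to an eigenvalue $\lambda$ is multiplied by

$$\chi_\tau(\lambda)=\beta+\frac{2\,(\phi(\lambda)-\beta)}{1+\tau\lambda\phi(\lambda)}.\tag{3}$$

The first term is the frozen prediction, and the second comes from rotation. For algorithm (1), $\chi_0=2\alpha-\beta$. Increasing $\beta$ thus *weakens* the bias toward flat minima, removes it at $\beta=2\alpha$, and reverses it beyond that value.

The sign has a simple explanation. A step along a null direction of the Hessian leaves the gradient unchanged to first order. It therefore preserves the restoring force $p=\lambda\xi$ rather than the displacement $\xi$. The excess loss $\lambda\xi^2/2=p^2/(2\lambda)$ increases with $\lambda$ at fixed $\xi$, but decreases with $\lambda$ at fixed $p$.

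Several tools in the proofs come from earlier work. The valley model is that of Berthier [1], with a curved floor allowed. The energy used at the edge of stability is the conserved quantity of Damian, Nichani and Lee [6], and large-step dynamics near a manifold of minima is also analyzed in [13]. Our stochastic limit is of the type developed in [9, 11] and extended to adaptive methods in [10]. Qiao [16] splits the derivative of a Hessian-projected gradient into a frozen part and a rotation part to determine the stable equilibria of subspace constrained mean shift. We use the same splitting at second order, since the first-order rotation term vanishes on a manifold of minima.

**Paper Organization.** Section 2 states the assumptions. Section 3 computes the drift and treats pure bulk projection. Section 4 proves the dichotomy at the edge of stability, and Section 5 treats the stochastic algorithm. Section 6 gives two ways to prevent the reversal, and Section 7 discusses the scope of the results. Appendix A contains examples and Appendix B contains the proofs.

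## 2 Assumptions and Spectral Preconditioners

The loss is $L=g+\varepsilon h$. The function $g$ defines the valley, and $\varepsilon h$ gives its floor a small slope.

**Assumption (A1).** The functions $g,h$ belong to $C^\infty(\mathbb R^d)$. There is a smooth embedded submanifold $\Gamma$ of codimension $r$, with $1\le r<d$, on which $g=0$, $\nabla g=0$, and $\nabla^2g$ is positive semidefinite of rank $r$.

**Assumption (A2).** The function $\phi\in C^\infty(\mathbb R)$ is nonnegative.

**Remark 1.** All our statements concern a neighborhood of a compact subset of $\Gamma$, so only the values of $\phi$ near the spectra occurring there matter. Algorithm (1) corresponds to a *two-level* function $\phi$, equal to $\beta$ near zero and to $\alpha$ near the positive eigenvalues. Damped Newton corresponds to $\phi(\lambda)=1/(\lambda+\kappa)$. Under (A2), the map $X\mapsto\phi(X)$ is smooth on symmetric matrices. This follows by cutting off $\phi$ and writing $\phi(X)=\int\hat\phi(s)e^{isX}ds$.

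**Notation.** For $z\in\Gamma$, let $H=\nabla^2g(z)$, with pseudoinverse $H^\dagger$. Let $P$ be the orthogonal projector onto $T_z\Gamma=\ker H$, and set

$$Q=I-P,\qquad A=\phi(H),\qquad B=AH,\qquad \mu(\lambda)=\lambda\phi(\lambda),\qquad \gamma=\frac{\eta}{\eta+\tau}.$$

We usually suppress the dependence on $z$. The gradient along $\Gamma$ is $\nabla_\Gamma$. The vector $D^3g[v,v']$ has components $\sum_{j,l}\partial_{ijl}g(z)v_jv'_l$, and we put $\mathcal T[v,v']=PD^3g[v,v']$. We extend $\mathcal T$ linearly to matrices by $\mathcal T(vv'^\top)=\mathcal T[v,v']$. If $\lambda$ is a simple eigenvalue of $H$ with unit eigenvector $e$, then

$$\mathcal T[e,e]=\nabla_\Gamma\lambda.\tag{4}$$

The nearest-point projection $\pi$ onto $\Gamma$ is smooth near any compact subset of $\Gamma$. We describe a state $(x,m)$ by

$$z=\pi(x),\qquad y=x-z,\qquad u=m-z,\qquad N=\|y\|+\|u\|.$$

## 3 Geometry of the Drift and Bulk-Projected Gradient Descent

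We first compute how the variation of the preconditioner turns a force across the valley into motion along it.

**Lemma 1.** Assume (A1)–(A2), and let $\mathbf A(x)=\phi(\nabla^2g(x))$. For $z\in\Gamma$ and $u,y\in\mathbb R^d$,

$$P\,D\mathbf A(z)[u]\,Hy=\mathcal T[u,(A-\beta I)y].\tag{5}$$

The right side involves the same third derivative as the flattening force. It therefore cannot be made negligible, relative to that force, by assuming that the eigenspaces turn slowly. The next lemma combines the two terms.

**Lemma 2.** Assume (A1)–(A2), and let $F=\phi(\nabla^2L(m))\nabla L(x)$. Uniformly for $z$ in a compact subset of $\Gamma$, and for small $N$ and $\varepsilon$,

$$F=By+O(N^2+\varepsilon),\tag{6}$$

$$PF=\beta\varepsilon\nabla_\Gamma h+\tfrac\beta2\mathcal T[y,y]+\mathcal T[u,(A-\beta I)y]+O\big((N+\varepsilon)(N^2+\varepsilon)\big).\tag{7}$$

Moreover, for small $v\in\mathbb R^d$,

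$$\pi(x+v)-z=D\pi(x)Pv+O(\|v\|\,\|Pv\|),\qquad D\pi(x)=P+O(\|y\|).\tag{8}$$

Our first application is pure bulk projection. We start it at distance of order $\sqrt\varepsilon$ from the floor, which is the size of the oscillation at the edge of stability.

**Theorem 1.** Assume (A1), and run (1) with $\alpha=0$ and fixed $\beta,\eta>0$. Let $z_*\in\Gamma$, let $p_*$ be normal to $\Gamma$ at $z_*$, and suppose that

$$\dot Z=-\beta\nabla_\Gamma h+\tfrac\beta2\mathcal T[H^\dagger p,H^\dagger p],\qquad \dot p=\mathcal T[H^\dagger p,\dot Z],\qquad (Z,p)(0)=(z_*,p_*)\tag{9}$$

has a solution in $\Gamma\times\mathbb R^d$ on $[0,T]$. If $x_0=z_*+\sqrt\varepsilon H^\dagger p_*$, then as $\varepsilon\to0$,

$$\max_{k\le T/(\eta\varepsilon)}\|x_k-Z(\eta\varepsilon k)\|=O(\sqrt\varepsilon).$$

Along (9), the vector $p$ remains normal and has constant length, and

$$\frac{d}{dt}\Big(h(Z)+\tfrac12\langle p,H^\dagger p\rangle\Big)=-\frac1\beta\|\dot Z\|^2 .$$

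For $r=1$, with positive eigenvalue $\lambda$, the limit is $\dot Z=-\beta\nabla_\Gamma\big(h+\|p_*\|^2/(2\lambda)\big)$.

Bulk projection thus does not in general follow the river flow $-\beta\nabla_\Gamma h$. A vanishing initial displacement leaves a term of order one in its objective, and this term rewards sharpness.

## 4 Stability and Breakdown at the Edge of Stability

We now fix $\eta$ and $\tau$, and consider points where one direction across the valley is about to become unstable.

**Definition 1.** A point $z\in\Gamma$ is a *regular edge point* if the largest eigenvalue $\lambda=\lambda(z)$ of $H$ is simple and the following hold.

1. $\eta\mu(\lambda)=2$ and $\mu'(\lambda)>0$.
2. Every other positive eigenvalue $\lambda'$ satisfies $0<\eta\mu(\lambda')<2$.
3. $\langle\nabla_\Gamma h,\nabla_\Gamma\lambda\rangle<0$.

The third condition is progressive sharpening: descending along the floor raises the sharpness. If self-stabilization works, the iterates should instead descend $h$ at constant sharpness, following

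$$\dot Z=-\beta\Big(\nabla_\Gamma h-\frac{\langle\nabla_\Gamma h,\nabla_\Gamma\lambda\rangle}{\|\nabla_\Gamma\lambda\|^2}\nabla_\Gamma\lambda\Big),\qquad Z(0)=z_*.\tag{10}$$

Let $\lambda_*$ and $e_*$ be the top eigenvalue and a unit top eigenvector at $z_*$. For a constant $K\ge1$, we consider initial points satisfying

$$\|x_0-z_*\|\le K\sqrt\varepsilon,\qquad |\langle x_0-z_*,e_*\rangle|\ge\sqrt\varepsilon/K.\tag{11}$$

The sign of (3) decides the outcome.

**Theorem 2.** Assume (A1)–(A2) and $\beta>0$. Let $z_*$ be a regular edge point, and run (2) from any point satisfying (11).

(a) Suppose $\chi_\tau(\lambda_*)>0$, and suppose the solution of (10) exists and consists of regular edge points on $[0,T]$. For every $K$ there is a constant $C$ such that, for all small $\varepsilon$,

$$\max_{k\le T/(\eta\varepsilon)}\|x_k-Z(\eta\varepsilon k)\|\le C\sqrt\varepsilon .$$

(b) Suppose $\chi_\tau(\lambda_*)<0$. There is $\delta_*>0$, independent of $K$ and $\varepsilon$, with the following property. For every $K$ there is a constant $C$ such that, for all small $\varepsilon$, some $k\le C\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ satisfies

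$$\lambda(\pi(x_k))\ge\lambda_*+\delta_*\qquad\text{and}\qquad L(x_k)\ge L(x_0)+\delta_* .$$

Substituting the two-level function into (3) gives a threshold that does not depend on the loss.

**Corollary 1.** For algorithm (1), conclusion (a) holds if $0<\beta<2\alpha$, and conclusion (b) holds if $\beta>2\alpha$.

**Remark 2.** In case (b), both the initial oscillation and the slope of the floor tend to zero, yet the loss rises by a fixed amount. This happens after a vanishing fraction of the $1/\varepsilon$ steps needed to make progress along the river. Linear stability analysis cannot detect the transition, because at $\varepsilon=0$ the linearization of (1) on $\Gamma$ does not depend on $\beta$. For $\phi\equiv1$, part (a) is the self-stabilization of [6], on the time scale considered in [1].

## 5 Implicit Regularization of the Stochastic Algorithm

We next let $\eta\to0$ with $\tau$ fixed, so that motion across the valley is driven by noise. We take $\varepsilon=\eta$, which puts the slope of the floor and the noise-induced drift on the same time scale. The case $h=0$ is that of a manifold of minimizers. In (2), replace $\nabla L(x_k)$ by $\nabla L(x_k)+G(x_k,\zeta_{k+1})$, where the $\zeta_k$ are independent and identically distributed.

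**Assumption (B1).** The noise satisfies $\mathbb EG(x,\zeta)=0$. On compact sets, $G(\cdot,\zeta)$ is bounded and Lipschitz uniformly in $\zeta$. For $z\in\Gamma$ we have $PG(z,\zeta)=0$, and $\phi$ is positive at the positive eigenvalues of $H$.

Let $\Sigma=\mathbb E[G(z,\zeta)G(z,\zeta)^\top]$. Let $\Omega$ be the unique matrix satisfying $\Omega=Q\Omega Q$ and $B\Omega+\Omega B=A\Sigma A$.

**Theorem 3.** Assume (A1)–(A2) and (B1), and let $x_0=z_*\in\Gamma$. Suppose that

$$\dot Z=-\beta\nabla_\Gamma h-\tfrac12\mathcal T\big(\Omega\,\chi_\tau(H)\big),\qquad Z(0)=z_*\tag{12}$$

has a solution in $\Gamma$ on $[0,T]$. Then $\max_{k\le T/\eta^2}\|x_k-Z(\eta^2k)\|\to0$ in probability as $\eta\to0$.

For least squares with an interpolating model, SGD with bounded, centered, independent label noise of variance $\sigma^2$ satisfies the conditions on $G$, with $\Sigma=\sigma^2H$. The limit is then a gradient flow.

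**Corollary 2.** Suppose in addition that $\Sigma=\sigma^2H$ on $\Gamma$. Let $\lambda_1,\dots,\lambda_r$ be the positive eigenvalues of $H$, and let $f'=\phi\,\chi_\tau$. Then (12) reads

$$\dot Z=-\nabla_\Gamma\Big(\beta h+\frac{\sigma^2}{4}\sum_{i=1}^rf(\lambda_i)\Big).$$

In particular, algorithm (1) with $h=0$ has the limit

$$\dot Z=-\frac{\sigma^2}{4}\,\alpha(2\alpha-\beta)\,\nabla_\Gamma\operatorname{tr}H.\tag{13}$$

**Remark 3.** For $\alpha=\beta=1$, (13) is the flow found by Li, Wang and Arora [11]. For $\beta>2\alpha$ it is that flow run backward. Appendix A.2 gives a model in which crossing $\beta=2\alpha$ changes the selected interpolant from minimum $\ell_1$ norm to minimum $\ell_2$ norm. There is no conflict with the theorem of [20] for SAM. There the gradient is evaluated at a perturbed point, while the projector is evaluated at the unperturbed one. This corresponds to $u=0$ in (7), which gives the factor $\beta$.

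**Remark 4.** For damped Newton with $\tau=0$,

$$f'(\lambda)=\frac{\kappa-\lambda}{\kappa(\lambda+\kappa)^2}.$$

The implicit regularizer therefore rewards an increase in every eigenvalue larger than the damping $\kappa$. Approximate second-order methods have been observed to reach sharper minima than SGD [18]. Corollary 2 establishes a mechanism of this kind for the exact Hessian.

## 6 Restoring the Bias Toward Flat Minima

The reversal requires the preconditioner to follow the displacement across the valley. Averaging weakens this coupling. Rewriting (3) as

$$\chi_\tau(\lambda)=\frac{2\phi(\lambda)+\beta(\tau\mu(\lambda)-1)}{1+\tau\mu(\lambda)}$$

and using $\mu(\lambda_*)=2/\eta$ at the edge gives the following consequence of Theorems 2 and 3.

**Corollary 3.** Run (2) with the two-level function $\phi$ and $\alpha,\beta>0$.

(a) If $\tau\ge\eta/2$, then Theorem 2(a) applies for every $\beta$. If $\tau<\eta/2$, then Theorem 2(a) applies when $\beta/\alpha<2\eta/(\eta-2\tau)$, and Theorem 2(b) applies when $\beta/\alpha>2\eta/(\eta-2\tau)$.

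(b) In Corollary 2, $f'(\lambda)>0$ whenever $\tau\alpha\lambda\ge1$. As $\tau\to\infty$, $f'(\lambda)$ tends to the frozen value $\alpha\beta$.

The condition $\tau\ge\eta/2$ says that the average $m_k$ puts weight at most $2/3$ on the newest iterate. With this much memory, any fixed acceleration of the flow (10) is attainable. Without memory, the acceleration over gradient descent with the same dominant step size is limited to a factor of two.

A second remedy is to change the curvature matrix.

**Proposition 1.** Let $g=\frac12\sum_iF_i^2$ with smooth $F_i$. Replace $\nabla^2L$ in (2) by the Gauss–Newton matrix $\mathcal G=\sum_i\nabla F_i\nabla F_i^\top$. Then Theorem 2 and Corollary 2 hold with $\chi_\tau$ replaced by

$$\chi^{\rm GN}_\tau(\lambda)=\beta+\frac{\phi(\lambda)-\beta}{1+\tau\mu(\lambda)},$$

which is positive whenever $\phi(\lambda)>0$.

The matrices $\mathcal G$ and $\nabla^2g$ agree at every point of $\Gamma$. The two algorithms can nevertheless have opposite implicit biases.

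## 7 Discussion

A single coefficient, $\chi_\tau$, governs both self-stabilization and noise-induced regularization for spectral preconditioners. For bulk amplification with the current Hessian, it changes sign at $\beta=2\alpha$. A short average, or a Gauss–Newton preconditioner, keeps it positive.

The results are local and asymptotic, and they concern exact curvature matrices. Practical implementations use diagonal, low-rank or infrequently updated estimates. Section 6 shows that such choices can decide the sign of the effect, so our theorems do not imply that those implementations fail. We report no experiments.

Theorem 2 assumes a simple critical eigenvalue and an initial oscillation of order $\sqrt\varepsilon$. It does not decide the boundary case $\chi_\tau(\lambda_*)=0$. Extending it to several simultaneously unstable directions remains open.

## Appendix A: Examples of Reversal

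### A.1 Example 1: A Planar Valley

Let $L(z,y)=\frac12zy^2-\varepsilon z$ for $z>0$. The floor is $y=0$, and its sharpness is $z$. We have

$$\nabla L=\begin{pmatrix}y^2/2-\varepsilon\\ zy\end{pmatrix},\qquad \nabla^2L=\begin{pmatrix}0&y\\y&z\end{pmatrix}.$$

The top eigenvector is proportional to $(y,\Lambda)$, where $\Lambda=(z+\sqrt{z^2+4y^2})/2$. Up to $O(y^4+\varepsilon y^2)$, the first coordinate of $\Pi\nabla L$ is $y^2$, and that of $(I-\Pi)\nabla L$ is $-y^2/2-\varepsilon$. Hence (1) gives

$$z_{k+1}=z_k+\eta\beta\varepsilon-\tfrac\eta2(2\alpha-\beta)y_k^2+O(y_k^4+\varepsilon y_k^2).$$

The point $z=2/(\eta\alpha)$ is a regular edge point. The oscillation opposes sharpening if $\beta<2\alpha$ and reinforces it if $\beta>2\alpha$.

### A.2 Example 2: Sparse Regression

Let $X\in\{\pm1\}^{n\times q}$ have rank $n$. Parametrize a predictor by $w=v_1^2-v_2^2$, with operations taken coordinatewise. Put $x=(v_1,v_2)$, $h=0$, and $g=\frac1{2n}\|X(w-w^*)\|^2$. Let $\Gamma$ be the set of zeros of $g$ with positive coordinates. Its normal vectors are $(v_1\odot\vartheta,-v_2\odot\vartheta)$ with $\vartheta$ in the row space of $X$. On $\Gamma$ we have $\operatorname{tr}H=4\|z\|^2$.

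For $s>0$, let $w^s$ minimize $\sum_j\int_0^{w_j}\operatorname{arsinh}(t/2s^2)\,dt$ subject to $Xw=Xw^*$. Woodworth et al. [22] show that $\|w^s\|_1$ tends to the minimum $\ell_1$ norm of an interpolant as $s\to0$. They also show that $w^s$ tends to the minimum $\ell_2$ norm interpolant as $s\to\infty$.

By optimality, $\vartheta^s=\operatorname{arsinh}(w^s/2s^2)$ lies in the row space of $X$, and it is smooth in $s$ by the implicit function theorem. The point $z^s=s(e^{\vartheta^s/2},e^{-\vartheta^s/2})$ lies in $\Gamma$ and represents $w^s$. The tangent vector $s\,dz^s/ds$ equals $z^s$ plus a normal vector, so it equals $Pz^s$. The solution of (13) starting from $z^{s_0}$ is therefore

$$Z(t)=z^{s(t)},\qquad s(t)=s_0\exp\big(-2\sigma^2\alpha(2\alpha-\beta)t\big).$$

That noise shrinks this scale under ordinary SGD is known [14, 15]. Here the scale shrinks if $\beta<2\alpha$ and grows if $\beta>2\alpha$.

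Now take $X$ with independent random signs, and let $\eta\to0$ and then $t\to\infty$. In the first case, a $j$-sparse $w^*$ is recovered with high probability from $O(j\log q)$ samples [3]. In the second case, the predictor tends to the projection of $w^*$ onto the row space. By symmetry, this projection has mean squared error at least $(1-n/q)\|w^*\|^2$.

## Appendix B: Proofs

A superscript $+$ denotes the value after one step, and $\Delta f=f^+-f$. The recursion for $m$ gives the exact identity

$$u^+=(1-\gamma)(u-\Delta z)+\gamma y^+.\tag{B.1}$$

Whenever we stop the iteration on leaving a compact set $\mathcal K\subset\Gamma$, constants are taken on a slightly larger compact set, so that the bounds also cover the last step.

### B.1 Proofs for Section 3

**Proof of Lemma 1.** The matrices $\mathbf A(x)$ and $\nabla^2g(x)$ commute for every $x$. Differentiate this identity at $z$ in the direction $u$, and denote the derivatives by $A'$ and $H'$:

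$$A'H+AH'=H'A+HA'.$$

Multiply on the left by $P$. Since $PH=0$ and $PA=\beta P$, we obtain $PA'H=PH'(A-\beta I)$. Applying both sides to $y$ gives (5). ∎

**Proof of Lemma 2.** Taylor's theorem gives

$$\phi(\nabla^2L(m))=A+D\mathbf A[u]+O(N^2+\varepsilon),$$

$$\nabla L(x)=Hy+\tfrac12D^3g[y,y]+\varepsilon\nabla h(z)+O(N^3+\varepsilon N).$$

Multiplying these expansions yields

$$F=By+\tfrac12AD^3g[y,y]+D\mathbf A[u]Hy+\varepsilon A\nabla h+O\big((N+\varepsilon)(N^2+\varepsilon)\big).\tag{B.2}$$

This implies (6). Applying $P$ and using Lemma 1 gives (7).

For (8), the vector $y+Qv$ is normal at $z$, so $\pi(x+Qv)=z$. Expand $\pi$ at $x+Qv$ in the direction $Pv$, and use $D\pi(x+Qv)=D\pi(x)+O(\|v\|)$. The last assertion follows from $D\pi(z)=P$. ∎

**Proof of Theorem 1.** Let $V(z,p)$ be the right side of the first equation in (9). Choose a compact neighborhood $\mathcal K$ of $Z([0,T])$ in $\Gamma$, and let $M=1+\max_{[0,T]}\|H^\dagger p\|$. Put $p_k=\nabla g(x_k)/\sqrt\varepsilon$.

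Consider a step with $z_k\in\mathcal K$ and $\|y_k\|\le M\sqrt\varepsilon$, and drop the index $k$. Then $y=\sqrt\varepsilon H^\dagger p+O(\varepsilon)$. Here $B=0$, $Ay=0$ and $u=y$, so Lemma 2 gives

$$\Delta x=O(\varepsilon),\qquad \Delta z=P\Delta x+O(\varepsilon^{3/2})=\eta\varepsilon V(z,p)+O(\varepsilon^{3/2}).$$

Both $\Delta x$ and $v=\nabla^2L(x)\Delta x$ lie in the range of the projector $I-\Pi(x)=P+O(\sqrt\varepsilon)$. Hence $\Delta x=P\Delta x+O(\varepsilon^{3/2})$ and $v=Pv+O(\sqrt\varepsilon\|v\|)$. Since $PH=0$,

$$Pv=\mathcal T[y,\Delta x]+O(\varepsilon^2)=O(\varepsilon^{3/2}).$$

It follows that $v=\mathcal T[y,\Delta x]+O(\varepsilon^2)$. Also $\sqrt\varepsilon\,\Delta p=v+O(\varepsilon^2)$, so

$$\Delta p=\eta\varepsilon\,\mathcal T[H^\dagger p,V(z,p)]+O(\varepsilon^{3/2}).$$

Thus $(z_k,p_k)$ is an Euler scheme for (9) with step $\eta\varepsilon$, local error $O(\varepsilon^{3/2})$ and initial error $O(\sqrt\varepsilon)$. The discrete Grönwall inequality bounds its global error by $O(\sqrt\varepsilon)$. For small $\varepsilon$, this bound keeps $z_k$ in $\mathcal K$ and $\|y_k\|$ below $M\sqrt\varepsilon$ for all $k\le T/(\eta\varepsilon)$. This proves the approximation.

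Along (9) we have $\dot p=P\dot HH^\dagger p$. Differentiating $PH=0$ gives $P\dot H=-\dot PH$, and therefore $\frac d{dt}(Pp)=\dot P\,Pp$. Since $Pp$ vanishes initially, it vanishes for all $t$. As $\dot p$ is tangent, $\|p\|$ is constant.

Let $Y=H^\dagger p$. From $p=HY$ and $\langle Y,\dot p\rangle=0$ we get $\langle Y,H\dot Y\rangle=-\langle Y,\dot HY\rangle$. Hence

$$\frac d{dt}\tfrac12\langle Y,HY\rangle=-\tfrac12\langle Y,\dot HY\rangle=-\tfrac12\langle\mathcal T[Y,Y],\dot Z\rangle,$$

which gives the stated dissipation identity. The formula for $r=1$ follows from (4). ∎

### B.2 Proofs for Section 4

**Proof of Theorem 2.** In case (a), $Z([0,T])$ is a point or an embedded arc, because (10) is a gradient flow on a level set of $\lambda$. Let $\mathcal K$ be a small compact neighborhood of this set in $\Gamma$. In case (b), let $\mathcal K$ be a small compact neighborhood of $z_*$. We can choose a smooth unit top eigenvector $e$ near $\mathcal K$. Constants that may depend on $K$ carry the subscript $K$.

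Define the following functions of $z$:

$$s=\eta\mu(\lambda)-2,\qquad \ell=-(1+s),\qquad \rho=\frac{\gamma\ell}{\ell-1+\gamma},\qquad \tilde\chi=\beta+2\rho(\phi(\lambda)-\beta),$$

$$a=-\eta\beta\langle\nabla_\Gamma s,\nabla_\Gamma h\rangle,\qquad b=\tfrac\eta2\tilde\chi\langle\nabla_\Gamma s,\nabla_\Gamma\lambda\rangle.$$

Where $\lambda=\lambda_*$, we have $s=0$ and $\rho=\gamma/(2-\gamma)=1/(1+\tau\mu(\lambda_*))$, so $\tilde\chi=\chi_\tau(\lambda_*)$. Also $\nabla_\Gamma s=\eta\mu'(\lambda)\nabla_\Gamma\lambda$. After shrinking $\mathcal K$, we may assume that $|s|$ is small, that $a$ is positive, and that $b$ has the sign of $\chi_\tau(\lambda_*)$. Both $a$ and $b$ are then bounded away from zero.

*Step 1: the stable coordinates.* Put

$$\xi=\langle y,e\rangle,\qquad w_1=y-\xi e,\qquad w_2=u-\rho\xi e,\qquad R=\xi^2+\varepsilon.$$

Use Lemma 2, (B.1), and the identity $\rho\ell=(1-\gamma)\rho+\gamma\ell$. Up to errors $O(N^2+\varepsilon)$, they give

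$$z^+=z,\qquad \xi^+=\ell\xi,\qquad w_1^+=(I-\eta B)w_1,\qquad w_2^+=(1-\gamma)w_2+\gamma(I-\eta B)w_1.\tag{B.3}$$

By Definition 1, $I-\eta B$ is a uniform contraction on normal vectors orthogonal to $e$. Set $|w|=\|w_1\|+\nu\|w_2\|$ with a small fixed $\nu>0$. The linear map on $w$ in (B.3) contracts this norm, and $N\asymp|\xi|+|w|$. Absorbing the $O(|w|^2)$ error, we find $\theta\in(0,1)$ and $C_0$ such that, for small $N$ and $\varepsilon$,

$$|w^+|\le\theta|w|+C_0R.\tag{B.4}$$

Consider the condition

$$|w|\le\frac{2C_0}{1-\theta}R.\tag{B.5}$$

Under (B.5), equation (B.3) gives $R^+=R\,(1+O(|s|+|\xi|+\varepsilon))$. This is at least $\frac{1+\theta}2R$ when $|s|$, $|\xi|$ and $\varepsilon$ are below a fixed threshold. By (B.4), condition (B.5) is then preserved.

It is also reached quickly. Let $k_0=\lceil\log\varepsilon/\log\theta\rceil$. Condition (11) gives $|\xi_0|\ge c_K\sqrt\varepsilon$ and $N_0+\|z_0-z_*\|\le C_K\sqrt\varepsilon$. Induction using (B.3) and (B.4) shows that, for $k\le k_0$,

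$$N_k\le C_K\sqrt\varepsilon,\qquad \|z_k-z_0\|+\big||\xi_k|-|\xi_0|\big|\le C_K\varepsilon k.$$

Thus $R_k=R_0(1+o(1))$ on this range, and summing (B.4) yields (B.5) at time $k_0$.

*Step 2: the reduced recursion.* Assume (B.5), and put $\omega=(|\xi|+\varepsilon)R$. By Lemma 2, $\Delta z=P\Delta x+O(\omega)$, and therefore $\xi^+=\langle y+\Delta x,e(z)\rangle+O(\omega)$. Substituting $y=\xi e+w_1$ and $u=\rho\xi e+w_2$ into (B.2) gives

$$\xi^+=\ell\xi+q_1(z)\xi^2+q_2(z)\varepsilon+O(\omega)$$

for smooth functions $q_1,q_2$. Define

$$\psi=\xi-\frac{q_1}{\ell^2-\ell}\xi^2-\frac{q_2}{1-\ell}\varepsilon.$$

The denominators are close to $2$, and the two coefficients change by $O(R)$ in one step. Direct substitution shows that the terms in $\xi^2$ and $\varepsilon$ cancel from $\psi^+-\ell\psi$. Moreover $\psi^2=\xi^2+O(\omega)$.

From now on we compute $R$ and $\omega$ with $\psi$ in place of $\xi$, which changes them by bounded factors. Using (4) and (7) for the second line below, and Taylor's theorem for the third, we obtain

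$$\psi^+=-(1+s)\psi+O(\omega),\tag{B.6}$$

$$\Delta z=-\eta\beta\varepsilon\nabla_\Gamma h-\tfrac\eta2\tilde\chi\,\psi^2\nabla_\Gamma\lambda+O(\omega),\tag{B.7}$$

$$\Delta s=a\varepsilon-b\psi^2+O(\omega).\tag{B.8}$$

These hold from time $k_0$ for as long as $z\in\mathcal K$ and $|\psi|$ stays below a fixed threshold. At time $k_0$ we have $|s|\le C_K\sqrt\varepsilon$ and $c_K\varepsilon\le\psi^2\le C_K\varepsilon$.

*Step 3: proof of (a).* Here $b>0$. Put

$$S=s/\sqrt\varepsilon,\qquad U=\psi^2/\varepsilon,\qquad E=S^2+bU-a\log U+C_*.$$

Choose the constant $C_*$ so that $E\ge c\,(1+S^2+U+|\log U|)$. Fix $M>E_{k_0}$, and stop when $z\notin\mathcal K$, when $E>M$, or at time $\lfloor T/(\eta\varepsilon)\rfloor$.

For $\varepsilon$ small in terms of $M$, we have $|\psi|\ge\varepsilon$ before stopping, and hence $\omega\le2|\psi|\varepsilon(1+U)$. Equations (B.6)–(B.8) then give, with constants independent of $M$,

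$$\Delta\log U=2\sqrt\varepsilon S+O(\varepsilon E),\qquad \Delta U=2\sqrt\varepsilon SU+O(\varepsilon UE),$$

$$\Delta S=\sqrt\varepsilon(a-bU)+O\big(\varepsilon\sqrt U(1+U)\big),\qquad \Delta z=O(\varepsilon(1+U)).$$

Now expand

$$\Delta E=2S\Delta S+(\Delta S)^2+b\,\Delta U-a\,\Delta\log U+U^+\Delta b-(\log U^+)\Delta a.$$

The terms of order $\sqrt\varepsilon$ cancel, and each remaining term is $O(\varepsilon(1+U)E)$. Therefore

$$E^+\le\big(1+C\varepsilon(1+U)\big)E.\tag{B.9}$$

Equation (B.8) also gives $\Delta s\le C\varepsilon-c\varepsilon U$. Since $s$ is bounded, summation shows that $\sum_k\varepsilon(1+U_k)\le C(1+T)$ up to the stopping time. By (B.9), $E_k\le E_{k_0}e^{C(1+T)}\le C_K$, and this bound does not depend on $M$. Fix $M$ larger than it. Then the energy never triggers the stopping rule, and $|s_k|+N_k\le C_K\sqrt\varepsilon$.

It remains to track the slow motion. Let $n=\nabla_\Gamma s/\|\nabla_\Gamma s\|^2$, so that $\frac\eta2\tilde\chi\nabla_\Gamma\lambda=bn$. Let $V$ be the vector field in (10). Eliminating $\psi^2$ between (B.7) and (B.8) gives

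$$\Delta z=\eta\varepsilon V(z)+n\,\Delta s+O_K(\varepsilon^{3/2}).$$

Since $n\,\Delta s=\Delta(sn)+O_K(\varepsilon^{3/2})$, summation yields

$$z_k=z_*+\eta\varepsilon\sum_{j<k}V(z_j)+O_K(\sqrt\varepsilon).$$

The first $k_0$ steps are covered by the error term, by Step 1. Grönwall's inequality gives $\|z_k-Z(\eta\varepsilon k)\|\le C_K\sqrt\varepsilon$. Thus $z_k$ does not leave $\mathcal K$, and (a) follows.

*Step 4: proof of (b).* Here $b<0$. For small $R=\psi^2+\varepsilon$, equations (B.6)–(B.8) give

$$c_1R\le\Delta s\le C_1R,\qquad \|\Delta z\|\le CR,\qquad \Delta R=(2s+s^2)\psi^2+O(R^2).\tag{B.10}$$

Fix a small $\delta>0$, independently of $K$, and then take $\varepsilon$ small. Let $k_1$ be the first $k\ge k_0$ at which $s_k\ge\delta$, $R_k>\delta$, or $z_k\notin\mathcal K$. Sums without limits below run over $k_0\le k<k_1$.

On this range $s$ increases and $|s|\le\delta$. The first inequality in (B.10) gives $\sum R_k\le C\delta$, so in particular $k_1$ is finite. The other two relations give

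$$\|z_k-z_*\|\le C\delta,\qquad R_k\le C\delta^2\qquad(k_0\le k\le k_1).$$

For small $\delta$, the iteration therefore stops because $s_{k_1}\ge\delta$.

Write $[s]_\pm=\max(\pm s,0)$. While $|\psi|\ge\varepsilon$, (B.6) gives

$$\Delta\log\psi^2\ge2\log(1+s-CR)\ge[s]_+-4[s]_--4CR.$$

We have $s_k\ge c_1\varepsilon(k-k_0)-C_K\sqrt\varepsilon$, which implies $\sum[s_k]_-\le C_K$. By induction,

$$\psi_k^2\ge c_K\,\varepsilon\exp\Big(\sum_{k_0\le j<k}[s_j]_+\Big)\qquad(k_0\le k\le k_1),$$

and this bound maintains the condition $|\psi_k|\ge\varepsilon$. Since $\psi_{k_1}^2\le1$, it follows that $\sum[s_k]_+\le\log(1/\varepsilon)+C_K$. Together with the linear lower bound on $s_k$, this gives $k_1\le C_K\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$.

Finally, we bound the amplitude from below. Each increment of $s$ is at most $C\delta^2$, so the steps with $s_k\in[\delta/2,\delta)$ have total increment at least $\delta/4$. Hence $\sum[s_k]_+R_k\ge\delta^2/(8C_1)$. The last relation in (B.10) gives

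$$R_{k_1}\ge2\sum[s_k]_+R_k-2\varepsilon\sum[s_k]_+-2\sum[s_k]_-R_k-C\sum R_k^2\ge\frac{\delta^2}{4C_1}-C\delta^3-o(1),$$

where $o(1)\to0$ as $\varepsilon\to0$. Thus $\|y_{k_1}\|\ge c\delta$.

By (A1), $g(x_{k_1})\ge c\delta^2$, whereas $g(x_0)\le C_K\varepsilon$. The term $\varepsilon h$ is $O(\varepsilon)$. Also $s_{k_1}\ge\delta$ implies $\lambda(z_{k_1})\ge\lambda_*+c\delta$. This proves (b). ∎

### B.3 Proofs for Section 5

**Proof of Theorem 3.** Let $\mathcal K$ be a compact neighborhood of $Z([0,T])$ in $\Gamma$, and fix a small $r_0>0$. Let $k_*$ be the first time at which $z_k\notin\mathcal K$, $N_k>r_0$, or $k=\lfloor T/\eta^2\rfloor$. Write $\tilde N=N+\sqrt\eta$, and let $\mathbb E_k$ denote conditional expectation given the past.

*Step 1: increments.* The mean of $\Delta x$ is $-\eta F$. Its centered part is $-\eta AG(z,\zeta)+O(\eta\tilde N)$. Since $PAG(z,\zeta)=0$, we have $\Delta x=O(\eta)$ and $P\Delta x=O(\eta\tilde N)$. The remainder in (8) is therefore $O(\eta^2\tilde N)=O(\eta\tilde N^3)$. The matrix $D\pi(x)$ is determined by the past, so Lemma 2 gives $\Delta z=O(\eta\tilde N)$ and

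$$\mathbb E_k\Delta z=-\eta^2\beta\nabla_\Gamma h-\eta\,\mathcal T\Big(\tfrac\beta2yy^\top+uy^\top(A-\beta I)\Big)+O(\eta\tilde N^3).\tag{B.11}$$

Since $\Delta y=\Delta x-\Delta z$,

$$\Delta y=-\eta AG(z,\zeta)+O(\eta\tilde N),\qquad \mathbb E_k\Delta y=-\eta By+O(\eta\tilde N^2).\tag{B.12}$$

If $\tau=0$, then $u=y$. If $\tau>0$, then (B.1) gives

$$\Delta u=O(\eta\tilde N),\qquad \mathbb E_k\Delta u=\frac\eta\tau(y-u)+O(\eta\tilde N^2).\tag{B.13}$$

*Step 2: moments.* Let $\mu_0>0$ be a lower bound for $B$ on the normal spaces over $\mathcal K$. Put

$$W=\|y\|^2+\tau\mu_0\|u\|^2+\eta,$$

so that $W\asymp\tilde N^2$ for every fixed $\tau\ge0$. Use (B.12), (B.13) and $2\langle u,y-u\rangle\le\|y\|^2-\|u\|^2$. For small $r_0$ and $\eta$, these give

$$\mathbb E_k\Delta W\le-c\eta W+C\eta^2,\qquad |\Delta W|\le C\eta\sqrt W\le W.$$

Expanding the fourth power and applying Young's inequality, we get

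$$\mathbb E_k(W^+)^4\le(1-4c\eta)W^4+C\eta^2W^3\le(1-c\eta)W^4+C\eta^5.$$

Hence $\mathbb E[W_k^4\mathbf 1_{k\le k_*}]\le C\eta^4$. Summing over $k\le T/\eta^2$ also gives $\mathbb E\max_{k\le k_*}W_k\le C\sqrt\eta$.

Call a process $Y_k$ *negligible* if $\mathbb E\max_{k\le k_*}\|Y_k\|=O(\sqrt\eta)$. By these moment bounds and Doob's inequality, the following processes are negligible:

- any process of size $O(\tilde N_k^2)$;
- any sum with increments $O(\eta\tilde N_k^3)$;
- any martingale starting at zero with increments $O(\eta\tilde N_k)$.

*Step 3: averaging.* Let $\mathcal LX=BX+XB$. Equation (B.12) implies

$$\mathbb E_k\Delta(yy^\top)=-\eta\,\mathcal L(yy^\top-\eta\Omega)+O(\eta\tilde N^3).$$

For $\tau>0$, equations (B.12) and (B.13) imply

$$\mathbb E_k\Delta(uy^\top)=\frac\eta\tau\big(yy^\top-uy^\top(I+\tau B)\big)+O(\eta\tilde N^3).$$

Write either identity as $\mathbb E_k\Delta X=\eta D_k+O(\eta\tilde N^3)$, and let $\mathcal M_z$ be any smooth family of linear maps on matrices. The process $\mathcal M_{z_k}(X_k)$ has size $O(\tilde N_k^2)$ and increments $O(\eta\tilde N_k)$. The change of $z$ contributes $O(\eta\tilde N_k^3)$ to each increment. Its Doob decomposition therefore shows that $\eta\sum_{j<k}\mathcal M_{z_j}(D_j)$ is negligible.

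The operator $\mathcal L$ has a smooth inverse on matrices of the form $QXQ$, and $I+\tau B$ has a smooth inverse as well. Composing $\mathcal M$ with these inverses, we conclude that

$$\eta\sum_{j<k}\mathcal M_{z_j}\big(y_jy_j^\top-\eta\Omega\big)\qquad\text{and}\qquad \eta\sum_{j<k}\mathcal M_{z_j}\big(u_jy_j^\top-y_jy_j^\top(I+\tau B)^{-1}\big)\tag{B.14}$$

are negligible for every smooth family $\mathcal M$. For $\tau=0$, the second sum is identically zero.

*Step 4: the limit.* Sum (B.11). The martingale part of $z_k$ is negligible. By (B.14), we may replace $yy^\top$ by $\eta\Omega$, and $uy^\top$ by $\eta\Omega(I+\tau B)^{-1}$. Since

$$\tfrac\beta2I+(I+\tau B)^{-1}(A-\beta I)=\tfrac12\chi_\tau(H),$$

we obtain $z_k=z_*+\eta^2\sum_{j<k}V(z_j)+Y_k$. Here $V$ is the locally Lipschitz vector field in (12), and $Y$ is negligible. Grönwall's inequality gives

$$\mathbb E\max_{k\le k_*}\|z_k-Z(\eta^2k)\|=O(\sqrt\eta).$$

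By Step 2, $\max_{k\le k_*}N_k\to0$ in probability. Thus $k_*=\lfloor T/\eta^2\rfloor$ with probability tending to one, and the theorem follows. ∎

**Proof of Corollary 2.** If $\Sigma=\sigma^2H$, then $\Omega=\frac{\sigma^2}2AQ$. Let $e_i$ be orthonormal eigenvectors for the positive eigenvalues. Then

$$\tfrac12\mathcal T(\Omega\chi_\tau(H))=\frac{\sigma^2}4\sum_if'(\lambda_i)\mathcal T[e_i,e_i]=\frac{\sigma^2}4\nabla_\Gamma\sum_if(\lambda_i).$$

The last equality is the formula $D\operatorname{tr}f(H)[H']=\operatorname{tr}(f'(H)H')$, applied after cutting off $f$ near zero. It does not require simple eigenvalues. For algorithm (1), $f'=\alpha(2\alpha-\beta)$ at every positive eigenvalue. ∎

### B.4 Proofs for Section 6

**Proof of Proposition 1.** On $\Gamma$ we have $F_i=0$, $P\nabla F_i=0$ and $\mathcal G=H$. Hence (B.2) holds with $\mathbf A=\phi(\mathcal G)$. The proof of Lemma 1 now gives

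$$P\,D\mathbf A[u]Hy=\mathcal T'[u,(A-\beta I)y],\qquad \mathcal T'[v,v']:=P\,D\mathcal G[v]v'=\sum_i\langle\nabla F_i,v'\rangle P\nabla^2F_i\,v.$$

Differentiating $\nabla^2g=\mathcal G+\sum_iF_i\nabla^2F_i$ shows that $\mathcal T[v,v]=2\mathcal T'[v,v]$. Thus $\mathcal T'=\frac12\mathcal T$ on symmetric matrices.

In the proof of Theorem 2, the value of the rotation term enters only through $\mathcal T'[e,e]$, in (B.7). In the proof of Theorem 3, (B.14) holds for arbitrary linear maps, so the rotation term averages to $\mathcal T'\big(\Omega(I+\tau B)^{-1}(A-\beta I)\big)$. The argument of $\mathcal T'$ is symmetric when $\Sigma=\sigma^2H$.

In both cases the second term of (3) is halved, and all error estimates are unchanged. The resulting coefficient is a convex combination of $\beta\ge0$ and $\phi(\lambda)$, with positive weight on $\phi(\lambda)$. ∎
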